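# Counting Constraints in Transition Independent Decentralized Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a transition independent decentralized MDP, agents act separately and are coupled by rewards for combinations of local events. We ask how hard planning is when the only coupling is one reward, with values in $[0,1]$, that depends on *how many* of the agents' events occur. For finite-horizon problems with any number of agents, we find a joint policy within an additive $\varepsilon$ of optimal in time $(1/\varepsilon)^{O(\log(1/\varepsilon))}$ times a polynomial in the input size. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor, even for the reward $s/(s+1)$ for $s$ events. Under the same hypothesis, none of the constraints "exactly half", "at least half" and "at most half" has a fully polynomial approximation scheme. For these three constraints, when each agent has at most two policies and all event probabilities lie in $[1/4,3/4]$, the optimal exponent is $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$.

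## 1. Introduction

Decentralized control of a Markov decision process (MDP) is NEXP-complete (Bernstein, Givan, Immerman, & Zilberstein, 2002), which has directed attention to models with limited interaction. Becker, Zilberstein, Lesser, and Goldman (2004) introduced one in which each agent controls its own MDP and the team is paid for satisfying *constraints*. A constraint names one event for each participating agent and is satisfied when all of them occur. They proved the model NP-complete and solved it with the coverage set algorithm. Petrik and Zilberstein (2009) used bilinear programming to obtain a faster algorithm with error bounds, mainly for two agents.

Becker et al. (2004, Section 2.2.2) also consider constraints that ask for at most, exactly, or at least $x$ events. They translate these into ordinary constraints, one for each satisfying pattern, and suggest that a direct treatment might be more efficient. The translation can be exponential in the number of agents. Later work has developed practical methods for agents that interact through counts (Varakantham, Adulyasak, & Jaillet, 2014; Nguyen, Kumar, & Lau, 2017). We know of no result that says how efficient a direct treatment can be.

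The number of events that occur is a sum of independent Bernoulli variables. Daskalakis and Papadimitriou (2015) used moment matching to construct small $\varepsilon$-covers of these distributions. Diakonikolas, Kane, and Stewart (2016) showed that the optimal cover size depends on $\varepsilon$ as $(1/\varepsilon)^{\Theta(\log(1/\varepsilon))}$. De (2018) combined moment matching with dynamic programming to approximate the Bernoulli stochastic knapsack problem in time $\mathrm{poly}(n)(1/\varepsilon)^{O(\log^2(1/\varepsilon))}$. Our algorithm refines these ideas.

Our main contribution is the lower bounds. A lower bound on cover size limits only those algorithms that enumerate a cover. We show that, under the Exponential Time Hypothesis, every algorithm for the planning problem has the same quasi-polynomial cost. The closest hardness results we know concern polynomial reconstruction (Goldreich, Rubinfeld, & Sudan, 2000) and subset sum with several moments (Gandikota, Ghazi, & Grigorescu, 2018; Wan & Zhang, 2026). Those are exact problems over finite fields. Here the difficulty is precision: an instance of size $N$ must be encoded using only about $\sqrt N$ bits of accuracy.

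### 1.1 Problem Description

Suppose that many rovers can each attempt a measurement, at some cost to their other work. The mission may require that at least half of them succeed. Alternatively, the measurements may be partly redundant. If $s$ rovers measure a standard Gaussian quantity with independent standard Gaussian noise, they remove a fraction $s/(s+1)$ of its variance.

In either case each rover affects the team through one probability, and a joint policy can be evaluated in polynomial time. One might therefore expect an $\varepsilon$-optimal joint policy to be computable in time polynomial in the input size and $1/\varepsilon$. This is true for a single constraint that requires all events. Under the Exponential Time Hypothesis it is false for both examples.

Section 2 defines the problem. Section 3 proves the lower bounds, and Section 4 gives the algorithm that matches them. Section 5 states what remains open.

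## 2. Formal Problem Description

There are $n$ agents. Each controls and fully observes its own finite-horizon MDP, given explicitly with rational data and with time included in the state. The processes are independent, and the agents do not communicate. A policy $\pi_i$ maps the states of agent $i$ to actions, and $v_i$ denotes its expected local reward.

Following Becker et al. (2004), a *proper event* $E^i$ is a set of transitions of agent $i$ such that no history contains more than one occurrence of a member of the set. We write $p_i=P(E^i\mid\pi_i)$.

**Definition 1** *A **counting constraint** consists of proper events $E^1,\dots,E^n$ and a table $w:\{0,\dots,n\}\to[0,1]$. If $S$ is the number of these events that occur, the **global value** of a joint policy is*
$$GV(\pi_1,\dots,\pi_n)=\sum_{i=1}^n v_i+\mathbb E\,w(S).$$

The constraints *exactly $x$*, *at least $x$* and *at most $x$* are those for which $w$ is the indicator of $s=x$, $s\ge x$ and $s\le x$. Every problem in this paper has one counting constraint and no other interaction.

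**Definition 2** *A joint policy is **$\varepsilon$-optimal** if its global value is at least the maximum minus $\varepsilon$.*

**Definition 3** *A problem is **binary** if every agent has at most two policies, each with event probability in $[1/4,3/4]$.*

Throughout, $|I|$ is the input size, $\varepsilon\le 1/20$, and $L=\ln(1/\varepsilon)$. A fully polynomial scheme would run in time $|I|^{O(1)}2^{O(L)}$. All algorithms are deterministic.

## 3. Complexity Analysis

The Exponential Time Hypothesis (ETH) states that 3-SAT requires time exponential in the number of variables. It implies that 3-colorability of graphs with $N$ vertices and maximum degree four cannot be decided in time $2^{o(N)}$ (Impagliazzo, Paturi, & Zane, 2001; see Cygan et al., 2016). Both of our reductions start from such a graph $H$.

We first turn coloring into the problem of choosing integers from lists so that they lie on a polynomial of low degree. We then show that a counting constraint can detect the degree of that polynomial.

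### 3.1 Encoding a Graph in a Polynomial

The values of an integer-valued polynomial at $i$ and $j$ are congruent modulo any prime that divides $j-i$ and exceeds the degree. We use these congruences to pass colors from one point to another.

Let $d$ be a large integer. A *network* has $D$ *nodes*, which are positive integers, the largest being $Z$. The nodes $1,\dots,d$ are *sources* and the others are *listeners*. A *channel* joins a source $i$ to a listener $j$, and is labeled with a prime $q>2d$ that divides $j-i$. We use two networks, each with its own precision parameter $b$.

- The **short network** has nodes $1,\dots,5d$. It has a channel $(i,j)$ whenever $j-i$ is a prime greater than $2d$. Here $D=Z=5d$ and $b=d$.
- The **long network** has listeners $Y+d+1,\dots,Y+3d$, where $Y=(2d)^5$. It has a channel $(i,j)$ whenever $j-i$ has a prime factor greater than $2d$, labeled with the largest such factor. Here $D=3d$, $Z=d^{O(1)}$ and $b=d\log d$.

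Both networks contain $2d$ consecutive nodes. The channels at any one node have distinct labels. In the short network the label determines the other endpoint, and in the long network the other endpoints differ by less than $2d$.

Let $P_t$ be the product of the labels at node $t$. In the short network $P_t\le4^{5d}$, by the standard bound on the product of all primes up to $5d$. In the long network $P_t\le Z^{2d}$. Thus $P_t=2^{O(b)}$ in both. Put $\kappa=\lfloor\log_3d\rfloor$.

**Definition 4** *A **layout** of $H$ places each vertex at a source, and each edge at a listener that has channels to the sources of both its endpoints. These channels **carry** the corresponding ends of the edge. Every source must hold $O(b)$ vertices, and every channel must carry at most $\kappa$ ends.*

Since each label exceeds $3^\kappa$, a listener $t$ holds at most $\log_3P_t=O(b)$ edges.

For the short network we need the prime number theorem and the following consequence of a theorem of Lavrik (1960; see also Montgomery, 1970). If $\Lambda$ is the von Mangoldt function, then
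$$\sum_{1\le h\le x}\Big(\sum_{h<m\le x}\Lambda(m)\Lambda(m-h)-\mathfrak S(h)(x-h)\Big)^2=o(x^3),\tag{1}$$
where the Hardy–Littlewood singular series satisfies $\mathfrak S(h)>1.3$ for even $h$.

**Lemma 1** *There is a constant $c>0$ such that, for large $d$ and either network, every graph with maximum degree four and $N\le c\,db$ vertices has a layout. It can be found in time polynomial in $d$.*

**Proof.** *Long network.* We count the missing channels at a source $i$ by an argument of Erdős (1955). The differences $j-i$ are $2d$ consecutive integers greater than $Y$. For each prime $q\le2d$, delete a difference $m_q$ divisible by the highest power of $q$. The exponent of $q$ in any other difference $m$ is at most its exponent in $m-m_q$. Its total exponent in the remaining differences is therefore at most its exponent in $(2d)!$.

Hence the remaining differences that have no prime factor above $2d$ have product at most $(2d)!\le Y^{2d/5}$. So $i$ lacks at most $2d/5+o(d)\le d/2$ channels, and any two sources have at least $d$ common listeners.

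Suppose $N\le d^2\kappa/20$. Distribute the vertices evenly among the sources, and place the edges one at a time. Call a channel full if it carries at least $\kappa-1$ ends. A source has at most $4\lceil N/d\rceil/(\kappa-1)<d/2$ full channels. Each edge can therefore be placed using only channels that are not full.

*Short network.* We use only the $\sigma=\lfloor d/800\rfloor$ even sources that are at most $d/400$. Call two of them *good* if they are distinct and have at least $d/\ln^2d$ common listeners in $(3d,5d]$.

Apply (1) at $x=3d$ and $x=4d$. For all but $o(d)$ even $h\le d$, the sum of $\Lambda(m)\Lambda(m-h)$ over $3d<m\le4d$ is at least $1.2d$. Proper prime powers contribute $o(d)$. So for these $h$ there are at least $d/\ln^2d$ primes $q\in(3d,4d]$ with $q-h$ prime. Each gives a common listener $i+q$ of the sources $i$ and $i+h$. Thus each source forms a good pair with all but $o(d)$ of the others.

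Suppose $N\le\sigma^2/100$. Place the vertices one at a time, each at a source that

1. holds fewer than $\sigma/40$ vertices;
2. forms a good pair with the source of every neighbor already placed; and
3. is not yet joined to any of those sources by an edge between placed vertices.

These conditions exclude at most $0.4\sigma$, $o(d)$ and $16(\sigma/40+1)$ sources respectively, so a choice exists. By the third condition, any two sources end up joined by at most four edges.

Now place each edge independently at a uniformly random common listener in $(3d,5d]$. By the prime number theorem, such a listener has channels to at most $(1/400+o(1))d/\ln d$ of the sources in use. The load of a channel is therefore a sum of independent indicators with mean at most
$$4\Big(\frac1{400}+o(1)\Big)\frac d{\ln d}\cdot\frac{\ln^2d}{d}\le\frac{\ln d}{80}.$$
It follows that $\mathbb E\,81^{\mathrm{load}}\le d$. The expected sum of $81^{\mathrm{load}}$ over all channels is at most $5d^3<d^4$. The method of conditional expectations finds a placement for which this sum is below $d^4$, and then every load is at most $\kappa$. □

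In each reduction we take the least sufficiently large $d$ with $N\le c\,db$, so that $N=\Theta(db)$, and fix a layout.

**Definition 5** *A **view** at a source gives a color in $\{0,1,2\}$ to each vertex placed there. A view at a listener gives two different colors to the ends of each edge placed there. The **message** of a view on a channel is the integer whose base-three digits are the colors of the ends carried by that channel, in a fixed order. An integer $x$ is **admissible** at node $t$ if there is a view at $t$ such that, on every channel at $t$, $x$ is congruent to the message modulo the label.*

A node has $2^{O(b)}$ views, and each message is smaller than its label. For an integer vector $x=(x_t)$ indexed by the nodes, let $f_x$ be the polynomial of degree less than $D$ with $f_x(t)=x_t$ for all $t$. Call $x$ a **certificate** if every $x_t$ is admissible and $\deg f_x<2d$.

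**Lemma 2** *If a certificate exists, then $H$ is 3-colorable. Conversely, if $H$ is 3-colorable, there is a certificate with $\deg f_x<d$ and all $|x_t|\le X$, where*
$$X=2^d\min(2^Z,Z^d)\max_tP_t=2^{O(b)}.$$

**Proof.** Let $f$ have degree less than $2d$ and take integer values at all nodes. Newton's formula on $2d$ consecutive nodes shows that $(2d-1)!\,f$ has integer coefficients. Hence
$$f(i)\equiv f(j)\pmod q\tag{2}$$
for every channel $(i,j)$ with label $q$.

Given a certificate, choose a witnessing view at each node. By (2), the two messages on every channel are equal. The views at the sources therefore form a proper coloring.

Conversely, a proper coloring determines a view at each node. Use the Chinese remainder theorem to choose $x_i\in[0,P_i)$ matching the messages at each source $i$. Interpolate these values by
$$f(z)=\sum_{r<d}\Delta^rf(1)\binom{z-1}{r}.$$
The differences $\Delta^rf(1)$ are integers of absolute value at most $2^d\max_tP_t$. So at each node, $f$ takes an integer value of absolute value at most $X$. By (2), its values at the listeners are admissible. □

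### 3.2 Detecting the Degree

Lemma 2 leaves a gap between degrees $d$ and $2d$. Far from the nodes, this becomes a gap in magnitude. Put $\lambda_t=1/\prod_{t'\ne t}(t-t')$. By partial fractions,
$$R_x(z):=\sum_t\frac{\lambda_tx_t}{z-t}=\frac{f_x(z)}{\prod_t(z-t)}.$$

**Lemma 3** *Let $x$ be an integer vector on either network.*

*(a) If $\deg f_x<d$ and $|z|\ge2Z$, then $|zR_x(z)|\le2(Z/|z|)^{D-d}\sum_t|\lambda_tx_t|$.*

*(b) If $\deg f_x\ge2d$ and $G\ge4Z$, then the root mean square of $R_x$ on each of $[G,2G]$ and $[-2G,-G]$ is at least $2^{-O(b)}Z^{-2d}G^{2d-D}$. The implied constant is absolute.*

**Proof.** (a) Expand $zR_x(z)=\sum_{k\ge0}z^{-k}\sum_t\lambda_tx_tt^k$. The left side is $O(|z|^{d-D})$ at infinity, so the terms with $k<D-d$ vanish. Bound the rest by a geometric series.

(b) Let $f_x$ have degree $r$ and leading coefficient $a$. In the short network, $r!\,a$ is an integer. In the long network, every $1/\lambda_t$ divides $(2d)!$ times the product of the $3d-1$ distinct source–listener differences. This number is $2^{O(b)}$, and by Lagrange's formula it is a common denominator for the coefficients of $f_x$. In both cases $|a|\ge2^{-O(b)}Z^{-r}$.

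On an interval of length $G$, the monic polynomial of degree $r$ with least root mean square is the rescaled Legendre polynomial. Its root mean square is $G^r/\big(\binom{2r}r\sqrt{2r+1}\big)\ge(G/4)^r$. The denominator of $R_x$ is at most $(3G)^D$ in absolute value. The root mean square of $R_x$ is thus at least $2^{-O(b)}(G/4Z)^r(3G)^{-D}$, and $r\ge2d$. □

Each reduction below constructs a problem and an $\varepsilon=2^{-\Theta(b)}$ with the following property:

> $(*)$ Every joint policy determines an integer vector $x$. If $H$ is 3-colorable, then every $2\varepsilon$-optimal joint policy determines a certificate.

Some of the data are square roots, or integrals of explicit functions whose derivatives are bounded by $2^{O(b)}$. Each can be approximated within $\varepsilon/(4n)$ in time $2^{O(b)}$. Doing so changes every global value by at most $\varepsilon/2$, so an $\varepsilon$-optimal policy for the rounded problem is $2\varepsilon$-optimal for the exact one.

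Checking a certificate takes time $2^{O(b)}$. By $(*)$ and Lemma 2, one call to a planner and $2^{O(b)}=2^{o(N)}$ further steps then decide whether $H$ is 3-colorable.

### 3.3 Redundant Measurements

**Theorem 1** *Under ETH, no algorithm finds an $\varepsilon$-optimal joint policy in time $|I|^{O(1)}2^{o(L^2)}$. This holds even if every agent acts only once and $w(s)=s/(s+1)$.*

**Proof.** Use the short network, with one agent for each node. Let $G=\gamma D$, where the constant $\gamma\ge4$ is chosen below. Put $\rho_t=D^D\lambda_t$. Since $|\lambda_t|=\binom{D-1}{t-1}/(D-1)!$, we have $|\rho_t|\le2^{O(d)}$.

Agent $t$ has one action for each admissible $x_t\in[-X,X]$. That action makes its event occur with probability
$$p_t=t/G+\theta\rho_tx_t,$$
where $\theta>0$ is small. For $0\le u\le1$ define
$$Q(u)=\prod_t\Big(1-\frac{tu}G\Big),\qquad g_t(u)=\frac{\rho_tx_tu}{1-tu/G},\qquad \mathcal E(x)=\int_0^1Q\Big(\sum_tg_t\Big)^2du.$$
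Then $2^{-D}\le Q\le1$ and $\sum_tg_t(u)=D^DG\,R_x(G/u)$.

Apply Lemma 3 with $z=G/u$. For part (b), restrict the integral to $u\in[1/2,1]$, where $|du|\ge|dz|/(4G)$. We obtain an integer constant $C\ge2$, independent of $\gamma$, such that
$$\mathcal E(x)\le C^d\gamma^{-8d}\ \text{ if }\deg f_x<d,\qquad \mathcal E(x)\ge\eta:=C^{-d}\gamma^{-6d}\ \text{ if }\deg f_x\ge2d.$$
Take $\gamma=2C$, so that the first bound is at most $\eta/2$. Put $U=G+2X\sum_t|\rho_t|=2^{O(d)}$ and $\theta=\eta/(32U^3)$. Then $\sum_t|g_t|\le U$. Also $\theta U\le1/G$, so every $p_t$ lies in $[0,1]$.

Since $1/(s+1)=\int_0^1(1-u)^s\,du$,
$$\mathbb E\,w(S)=1-\int_0^1\prod_t(1-p_tu)\,du=1-\int_0^1Q\prod_t(1-\theta g_t)\,du.$$
Up to an error of at most $\sum_{k\ge3}(\theta U)^k/k!\le\theta^2\eta/32$, the last product equals
$$1-\sum_t\Big(\theta g_t+\frac{\theta^2g_t^2}2\Big)+\frac{\theta^2}2\Big(\sum_tg_t\Big)^2.$$
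Each term of the middle sum depends on one agent only. We cancel it by giving action $x_t$ the local reward $-\int_0^1Q\,(\theta g_t+\theta^2g_t^2/2)\,du$. The global value is then a constant minus $\theta^2\mathcal E(x)/2$, up to an error of $\theta^2\eta/32$.

If $H$ is 3-colorable, the certificate of Lemma 2 is better than every non-certificate by at least $3\theta^2\eta/16$. So $(*)$ holds with $\varepsilon=\theta^2\eta/20$. Finally, $|I|=2^{O(d)}$ and $L^2=\Theta(d^2)=\Theta(N)$. The stated running time would decide 3-colorability in time $2^{o(N)}$. □

### 3.4 Exactly, At Least and At Most

The last proof relied on the fact that $1/(s+1)$ is a positive mixture of exponentials. For threshold constraints we obtain a square in another way. We give each agent two probabilities that are symmetric about $1/2$, so that its choice changes only the phase of the characteristic function of $S$.

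Let $n$ be even, and let $r_1,\dots,r_n\ge0$ have sum at most $1/2$. Agent $k$ chooses a sign $s_k$, which gives $p_k=(1+s_kr_k)/2$. For $0\le\tau\le1$ define
$$\Phi(\tau)=\sum_ks_k\arctan(r_k\tau),\qquad m(\tau)=\frac1{1+\tau^2}\prod_k\Big(\frac{1+r_k^2\tau^2}{1+\tau^2}\Big)^{1/2},$$
and write $\|g\|^2=\int_0^1m\,g^2\,d\tau$. The weight $m$ does not depend on the signs and is at most 1. For $n\ge6$ it is at least $1/2$ on the interval $W=[(2n)^{-1/2},n^{-1/2}]$.

**Lemma 4** *For each of the constraints exactly $n/2$, at least $n/2$ and at most $n/2$, there are local rewards and a number $K$ such that every sign vector $s$ has global value $K-\ell(s)+O(2^{-n/2})$, where*
$$\|\Phi\|^2/12\le\ell(s)\le\|\Phi\|^2/3.$$
*For exactly $n/2$, the local rewards are zero.*

**Proof.** For $0\le\alpha<\pi/2$, with $\Phi$ extended by the same formula,
$$\mathbb E\,e^{2\mathrm i\alpha(S-n/2)}=\prod_k(\cos\alpha+\mathrm i s_kr_k\sin\alpha)$$
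has argument $\Phi(\tan\alpha)$. For $\alpha\ge\pi/4$ its modulus is at most $\prod_k((1+r_k^2)/2)^{1/2}=O(2^{-n/2})$. For every integer $y$,
$$\frac2\pi\int_0^{\pi/2}\cos(2y\alpha)\,d\alpha=\mathbf 1[y=0],\qquad\frac2\pi\int_0^{\pi/2}\sin(2y\alpha)\cot\alpha\,d\alpha=\operatorname{sgn}y.$$
Take $y=S-n/2$, discard the range $\alpha>\pi/4$, and substitute $\tau=\tan\alpha$. Up to $O(2^{-n/2})$,
$$P(S=\tfrac n2)=\frac2\pi\int_0^1m\cos\Phi\,d\tau,\qquad P(S\ge\tfrac n2)=\frac12+\frac1\pi\int_0^1m\Big(\cos\Phi+\frac{\sin\Phi}\tau\Big)d\tau.$$

Since $|\Phi|\le\tau\le1$, we have $\frac{11}{24}\Phi^2\le1-\cos\Phi\le\frac12\Phi^2$. This proves the first case, with $\ell=\frac2\pi\int_0^1m(1-\cos\Phi)\,d\tau$.

For the second case, give agent $k$ the local reward $-\frac{s_k}\pi\int_0^1m\,\tau^{-1}\arctan(r_k\tau)\,d\tau$. Then
$$\ell=\frac1\pi\int_0^1m\Big(1-\cos\Phi+\frac{\Phi-\sin\Phi}\tau\Big)d\tau.$$
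As $|\Phi-\sin\Phi|/\tau\le\Phi^2/6$, the expression in parentheses lies between $\frac7{24}\Phi^2$ and $\frac23\Phi^2$. For the third case, reverse the signs of the local rewards and of the terms divided by $\tau$. □

**Theorem 2** *Fix one of the constraints exactly $n/2$, at least $n/2$ and at most $n/2$. Under ETH, no algorithm finds an $\varepsilon$-optimal joint policy in time $|I|^{O(1)}2^{o(L^2/\log L)}$, even for binary problems in which every agent acts once. For exactly $n/2$, this holds with all local rewards zero.*

**Proof.** Use the long network. Each node will be simulated by a cluster of agents.

**1. The clusters.** At node $t$, introduce a group of three bits for each vertex and a group of six bits for each edge. A view is represented by setting exactly one bit in each group. Number the groups $g=0,1,\dots$ and put
$$B_t=\sum_g6^g\,(\text{number of bits set in group }g\;-\;1).$$
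Each factor in parentheses lies in $[-1,5]$. Reducing modulo 6 repeatedly shows that $B_t=0$ exactly when the bits represent a view.

The message on the channel labeled $q$ is an integer linear form $\mu_q$ in these bits. Let $u_q\in[0,P_t)$ be 1 modulo $q$ and 0 modulo the other labels at $t$. With $O(b)$ further bits, represent an integer $y$, as an affine function of those bits, whose range includes $[-X-2d^2,X+2d^2]$. Put
$$x_t=\sum_qu_q\mu_q+P_ty.$$
This is always an integer of absolute value at most $2^{O(b)}$. If $B_t=0$ it is admissible, and every admissible integer in $[-X,X]$ arises with $B_t=0$.

Create one agent for each bit, the bit being $(1+s_k)/2$. Add one agent whose only choice is $s_k=1$, to supply the constant terms. We can then write
$$B_t=\sum_ks_k\beta_k,\qquad x_t=\sum_ks_k\xi_k,$$
with sums over the cluster and $|\beta_k|,|\xi_k|\le2^{O(b)}$. Finally, double the cluster by adding agents with free signs and $\beta_k=\xi_k=0$. These can always make the cluster's sum $c_t=\sum_ks_k$ equal to zero. The total number of agents is even and satisfies $N\le n=O(db)$.

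**2. The probabilities.** Let $\Gamma=d^\gamma$, where $\gamma$ is an integer constant large enough that $\Gamma\ge16n^2Z$. For agent $k$ in cluster $t$, set
$$r_k=\sqrt{t/\Gamma}+\theta^2\beta_k+\theta^3\lambda_t\xi_k.$$
For a vector $e=(e_t)$, write $F_e(\tau)=\sum_te_t/(1+t\tau^2/\Gamma)$. Since $|\arctan''|\le1$, Taylor's theorem gives
$$\Phi=\Phi_0+\theta^2\Phi_1+\theta^3\Phi_2+\Psi,\tag{3}$$
where
$$\Phi_0=\sum_tc_t\arctan\big(\tau\sqrt{t/\Gamma}\big),\qquad\Phi_1=\tau F_{(B_t)},\qquad\Phi_2=\tau F_{(\lambda_tx_t)},$$
and $|\Psi|\le\theta^4A^2$ for $A=\sum_k(|\beta_k|+|\xi_k|)$. The first three terms of (3) will enforce, in turn, balanced clusters, valid views and low degree.

**3. The degree term.** Put $\zeta=\Gamma/\tau^2$ and $G=n\Gamma$. Then $\Phi_2=-\tau\zeta R_x(-\zeta)$. As $\tau$ ranges over $W$, the variable $\zeta$ ranges over $[G,2G]$, with $\tau\zeta\ge1$ and $|d\tau/d\zeta|\ge1/(4G\sqrt{2n})$.

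Both $n^d$ and $Z^d$ are $2^{O(b)}$. So Lemma 3 gives an integer constant $C$, independent of $\gamma$, such that
$$\|\Phi_2\|\le d^{Cd}\Gamma^{-2d}\ \text{ if }\deg f_x<d,\qquad\|\Phi_2\|\ge\eta:=d^{-Cd}\Gamma^{-d}\ \text{ if }\deg f_x\ge2d.$$
Fix $\gamma\ge2C+1$, so that the first bound is at most $\eta/10$. From now on constants may depend on $\gamma$.

**4. The first two terms.** We claim that if $\max_t|e_t|=1$, then $|F_e|\ge2^{-O(b)}$ throughout a subinterval of $W$ of length $2^{-O(b)}$.

Write $F_e=\zeta g(\zeta)/\prod_t(\zeta+t)$. The polynomial $g$ has degree less than $D$, and $|g(-t)|\ge|e_t|$ for every $t$. Lagrange interpolation at $G,\dots,G+D-1$ shows that $|g|\ge1/(D(3G)^D)$ at one of these points. There $|F_e|\ge1/(D(3G)^{2D})=2^{-O(b)}$. Since $|F_e'|\le2D$ on $[0,1]$, the claim follows.

Consequently $\|\Phi_1\|\ge2^{-O(b)}$ whenever some $B_t\ne0$. Next, $\Phi_0'=F_e$ for $e_t=c_t\sqrt{t/\Gamma}$. If a function has a continuous derivative of absolute value at least $a$ on an interval of length $l$, its square has integral at least $a^2l^3/12$ there. Hence $\|\Phi_0\|\ge2^{-O(b)}$ whenever some $c_t\ne0$.

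**5. The gap.** The bounds in Steps 3 and 4 do not depend on $\theta$, because they use only that $m\le1$ everywhere and $m\ge1/2$ on $W$. Choose $U=2^{O(b)}$ that exceeds $\Gamma$, $A^2$, $1/\eta$ and all values of $|\Phi_1|$ and $|\Phi_2|$, and such that the two lower bounds of Step 4 are at least $1/U$.

Set $\theta=1/(10U^2)$. The perturbations of the $r_k$ have total size at most $\theta^2A\le1/\Gamma$. So the $r_k$ are nonnegative and have sum at most $1/2$, and the problem is binary. Also $\|\Psi\|\le\theta^4U\le\theta^3\eta/10$. By (3):

- If some $c_t\ne0$, then $\|\Phi\|\ge1/U-3\theta^2U\ge\theta^3\eta$.
- If all $c_t=0$ and some $B_t\ne0$, then $\|\Phi\|\ge\theta^2/U-2\theta^3U\ge\theta^3\eta$.
- If all $c_t=B_t=0$ and $\deg f_x\ge2d$, then $\|\Phi\|\ge0.9\,\theta^3\eta$.

These cases include every joint policy whose vector $x$ is not a certificate. If $H$ is 3-colorable, Lemma 2 gives a joint policy with all $c_t=B_t=0$ and $\deg f_x<d$. For that policy, $\|\Phi\|\le0.2\,\theta^3\eta$.

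By Lemma 4, it is better than every non-certificate by at least $0.05\,\theta^6\eta^2-O(2^{-n/2})$. The last term is negligible, since $n=\Theta(db)$ and $\theta^6\eta^2=2^{-\Theta(b)}$. So $(*)$ holds with $\varepsilon=\theta^6\eta^2/100$. Finally, $L^2/\log L=\Theta(d^2\log d)=\Theta(N)$, and the stated running time would contradict ETH. □

## 4. Counting Algorithm

We now match both lower bounds. The algorithm has three parts:

1. Solve augmented MDPs to obtain a short *menu* of policies for each agent.
2. Merge the menus along a balanced tree, keeping one partial joint policy for each rounded vector of cumulants.
3. Evaluate the joint policies kept at the root and return the best.

### 4.1 Creating the Menus

Fix the policies of all agents but $i$, and let $S_{-i}$ count their events. The global value is a constant plus $v_i+yp_i$, where
$$y=\mathbb E[w(S_{-i}+1)-w(S_{-i})]\in[-1,1].$$
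Because $E^i$ is proper, $v_i+yp_i$ is maximized by solving the local MDP with $y$ added to the reward of each transition in $E^i$. This is an augmented MDP in the sense of Becker et al. (2004), with a single parameter.

The menu of agent $i$ contains an optimal policy for each $y$ in a grid on $[-1,1]$ of spacing at most $\varepsilon/(2n)$. Replacing $\pi_i$ by the menu policy for the nearest grid point loses at most $\varepsilon/(2n)$. Starting from an optimal joint policy and replacing the agents' policies in turn, we see that some combination of menu policies is $\varepsilon/2$-optimal.

If the constraint requires all events, this already leads to a fully polynomial scheme. Add the agents one at a time, and keep the best local value for each interval of length $\varepsilon/(2n)$ containing the product of their probabilities. For a general $w$ we must keep more information.

### 4.2 Summarizing the Count

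Let $S$ be a sum of independent Bernoulli variables, with mean $\mu$ and variance $V$. Define
$$M(z)=\mathbb E\,e^{z(S-\mu)},\qquad\log M(z)=\sum_{j\ge2}a_jz^j.$$
The normalized cumulants $a_j$ are additive over agents, and $a_2=V/2$.

A single variable of variance $v\le1/4$ satisfies $|M(z)-1|\le v(e^{|z|}-1-|z|)$. This implies $|\log M(z)|\le v$ for $|z|\le1$. It also satisfies $|M(\mathrm it)|^2=1-4v\sin^2(t/2)$. Using Cauchy's estimate and taking products, we get for any sum
$$|a_j|\le V,\qquad|M(z)|\le e^{14V|z|^2}\ \ (|z|\le2\pi),\qquad|M(\mathrm it)|\le e^{-Vt^2/5}\ \ (|t|\le\pi).\tag{4}$$

The next lemma is a form of moment matching that tolerates rounding. Its use of the Taylor coefficients of the logarithm of the Fourier transform follows Diakonikolas et al. (2016).

**Lemma 5** *There are $J=O(L)$ and $\delta=2^{-O(L)}$ with the following property. If two Bernoulli sums $S,S'$ satisfy $|\mu-\mu'|\le\delta$ and $|a_j-a_j'|\le\delta(V+1)$ for $2\le j\le J$, then*
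$$\sum_s|P(S=s)-P(S'=s)|\le\varepsilon/2.$$
*For sums with $V\ge L^{3/2}/6$, one can take $J=O(L/\log L)$.*

**Proof.** Put $\omega=V+1$ and $\nu=c\varepsilon^3$, for a small constant $c$. We take $\delta\le1/4$, so that $|V-V'|\le\omega/2$. By (4), both characteristic functions $\phi,\phi'$ are bounded in modulus by $8e^{-\omega t^2/10}$ on $[-\pi,\pi]$.

We first show that $|\phi-\phi'|\le\nu$ on this interval. Let
$$T=\min\Big(\pi,\sqrt{10\ln(16/\nu)/\omega}\Big),$$
so that $\omega T^2=O(L)$. For $|t|>T$ the claim follows from the bound just given.

Put $A(z)=\sum_{j=2}^J(a_j-a_j')z^j$. On $|z|\le2T$ we have $|A|\le4\delta\omega T^2J(2\pi)^J$. Once $J=O(L)$ is fixed, we can choose $\delta=2^{-O(L)}$ so that both $|A|$ and $\pi\delta$ are at most $\nu/10$.

Let $M'$ be the function corresponding to $S'$. The entire function $M-e^AM'$ vanishes to order $J+1$ at zero. By (4) it is bounded by $2^{O(L)}$ on $|z|\le2T$, with a constant independent of $J$. By Schwarz's lemma it is bounded by $2^{O(L)-J}$ on $|z|\le T$. This is at most $\nu/2$ for a suitable $J=O(L)$. Therefore, for $|t|\le T$,
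$$|\phi(t)-\phi'(t)|\le\pi|\mu-\mu'|+|(M-e^AM')(\mathrm it)|+|e^{A(\mathrm it)}-1|\le\nu.$$

If $V\ge L^{3/2}/6$, then $T=O(L^{-1/4})$, and we may assume that $L$ is large enough that $T\le1/2$. By (4), on $|z|\le T$,
$$|\log M-\log M'-A|\le(V+V')\sum_{j>J}T^j=O(L)\,T^{J-1}.$$
This is at most $\nu/4$ for some $J=O(L/\log L)$. It again gives $|(M-e^AM')(\mathrm it)|\le\nu/2$, and the same conclusion follows.

By Parseval's identity, $\sum_s|P(S=s)-P(S'=s)|^2=O(\nu/\sqrt\omega)$. By Cauchy–Schwarz, the integers with $|s-\mu|\le\sqrt\omega/\varepsilon$ contribute $O(\sqrt{\nu/\varepsilon})\le\varepsilon/4$ to the sum in the lemma. By Chebyshev's inequality, the others contribute at most $3\varepsilon^2\le\varepsilon/4$. □

### 4.3 Merging the Menus

Place the agents at the leaves of a balanced binary tree with $h=\lceil\log_2n\rceil+1$ levels. For a combination of policies of $k$ agents, let $\mu$, $V$ and $a_j$ refer to the number of their events that occur. Its *weight* is $\omega=V+k/n$, which is additive and lies in $[1/n,2n]$. Its *signature* consists of
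$$e=\lfloor\log_2\omega\rfloor,\qquad\Big\lfloor\frac{2n\mu}\delta\Big\rfloor,\qquad\Big\lfloor\frac{2h\,a_j}{\delta2^e}\Big\rfloor\quad(2\le j\le J).$$
Rounding relative to the weight keeps a factor $n^J$ out of the running time.

The candidates at a leaf are the policies in its menu. The candidates at an internal node are all pairs of combinations kept at its children. For each signature, we keep one candidate with the largest total local value.

**Lemma 6** *For every combination $\pi$ of menu policies, the root keeps a joint policy $\pi'$ with at least the same total local value, such that $|\mu-\mu'|\le\delta$ and $|a_j-a_j'|\le\delta(V+1)$ for $2\le j\le J$.*

**Proof.** Consider a subtree with $k$ agents and $l$ levels, and let $\omega$ be the weight of $\pi$ restricted to it. We show by induction that the subtree keeps a combination with no smaller local value, whose mean differs by at most $(2k-1)\delta/(2n)$, and whose $a_j$ differ by at most $l\delta\omega/h$.

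At a leaf, start from the policy in $\pi$. At an internal node, start from the pair of combinations supplied by the children. This candidate has error at most $(2k-2)\delta/(2n)$ in the mean, and at most $(l-1)\delta\omega/h$ in each $a_j$. Since $V=2a_2$, its weight is at most $(1+2\delta)\omega\le2\omega$.

Replace it by the kept candidate with the same signature. This does not lower the local value. It changes the mean by at most $\delta/(2n)$, and each $a_j$ by at most $\delta\omega/h$. This completes the induction. At the root, $\omega=V+1$. □

### 4.4 Running Time

**Theorem 3** *For finite-horizon agents with one counting constraint, an $\varepsilon$-optimal joint policy can be found in time $|I|^{O(1)}2^{O(L^2)}$. For binary problems it can be found in time $|I|^{O(1)}2^{O(L^2/\log L)}$.*

**Proof.** Some combination of menu policies is $\varepsilon/2$-optimal. By Lemmas 5 and 6, the root keeps a joint policy whose global value is lower by at most $\varepsilon/2$.

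Since $|a_j|\le V<2^{e+1}$, the number of signatures is at most $n^{O(1)}(O(h/\delta))^J$. Moreover,
$$h^J\le2^{J^2+(\log_2h)^2}=O(n)\,2^{J^2}.$$
There are thus $n^{O(1)}2^{O(JL)}$ signatures. Each $a_j$ is a sum of rational polynomials of degree $j$ in the $p_i$, and the distribution of $S$ is obtained by convolution. So each candidate is processed exactly in time polynomial in $|I|$ and $L$. Taking $J=O(L)$ proves the first bound.

For a binary problem with $n\le L^{3/2}$, enumerate all joint policies. Otherwise every joint policy has $V\ge3n/16\ge L^{3/2}/6$, and we take $J=O(L/\log L)$. □

The same procedure applies to the Bernoulli stochastic knapsack problem. Treat each item as an agent whose menu is to take it or leave it. Return the most profitable kept combination whose overflow probability exceeds the allowed value by at most $\varepsilon$. By Lemmas 5 and 6, this gives the guarantee of De (2018, Theorem 3), with $2^{O(L^2)}$ in place of $2^{O(L^3)}$.

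## 5. Conclusion

A counting constraint can be handled directly, in time polynomial in the number of agents for every fixed accuracy. Under ETH, the dependence on accuracy cannot be polynomial. It is $2^{\Theta(L^2)}$ in general, and already for the reward $s/(s+1)$. For binary problems with any of the three constraints proposed by Becker et al. (2004), it is $2^{\Theta(L^2/\log L)}$. The hard instances use agents that act only once, so the difficulty lies entirely in coordination.

One case is not settled. For those three constraints with unrestricted local problems, our bounds are $2^{\Omega(L^2/\log L)}$ and $2^{O(L^2)}$, and we do not know which is closer to the truth.
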